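# Scale-Free Online Learning When the Scale Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for online linear optimization is scale-free if multiplying all loss vectors by one positive constant leaves its decisions unchanged. We ask which *time-varying* multipliers an algorithm can ignore in the same way and still learn. For every group of multiplier sequences with finitely many parameters, we construct an invariant algorithm with sublinear regret on bounded decision sets. The price is quasi-polynomial: for the worst group with $m$ parameters, a small average regret $\varepsilon\ge 1/m$ takes $m^{\Theta(\log(1/\varepsilon))}$ rounds. In particular, no regret bound of the form $\mathrm{poly}(m)\,T^{1-c}$ with $c>0$ is possible. In contrast, invariance to exponential drift at an unknown rate costs at most a factor $O(\sqrt{\log T})$ in worst-case regret. We also determine exactly which groups allow the usual scale-free bound $O(\sqrt{\sum_t\|\ell_t\|_*^2})$.

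## 1. Introduction

In each round of Online Linear Optimization (OLO), an algorithm picks a point $w_t$ in a convex set $K$, receives a loss vector $\ell_t$, and pays $\langle\ell_t,w_t\rangle$. Its regret is the amount by which its total payment exceeds that of the best fixed point.

Orabona and Pál [1] obtain adaptivity to the size of the losses from a symmetry. They require the same decisions on $(\ell_t)$ and on $(c\,\ell_t)$ for every $c>0$. On bounded sets this costs only a constant factor: their algorithm SOLO FTRL has regret $O(\sqrt{\sum_t\|\ell_t\|_*^2})$, which is optimal.

Their symmetry covers an unknown unit of measurement that stays fixed. Suppose instead that the unit drifts. Losses might be recorded in a currency with an unknown rate of inflation, or distorted by factors $e^{\langle\theta,\phi_t\rangle}$ with known covariates $\phi_t$ and unknown $\theta\in\mathbb R^m$. The same principle then asks for identical decisions on $(\ell_t)$ and $(\alpha_t\ell_t)$ for all $\alpha$ in a group $G$. Such an algorithm has small regret in the true units without knowing them.

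Some groups are too large. If $G$ contains all positive sequences, the algorithm sees only the directions of the losses, and its regret is linear. This leads to our question: **how much invariance can an online learner afford?**

| Group | Optimal regret for $\lVert\ell_t\rVert_*\le1$ |
|---|---|
| $\alpha_t=c$ [1] | $\Theta(\sqrt T)$ |
| $\alpha_t=c\,b^t$ | $O(\sqrt{T\ln T})$ |
| Worst group of fixed rank $m$ | between $2^{\Omega(m)}\sqrt T$ and $Te^{-\Omega(\sqrt{\ln T})}$ |
| Worst group of rank $m$, $e^{\sqrt{\ln T}}\le m\le T$ | $T^{1-\Theta(1/\ln m)}$ |

*Table 1: Regret of invariant algorithms on a fixed bounded set, up to constant factors. The rank is the number of parameters of the group. The last three rows are proved here.*

### 1.1 Previous results

Scale-free algorithms include the mirror descent version of AdaGrad [2], AdaHedge [3], and those of [1]. Later work added adaptivity to the comparator [4], found the optimal leading constant on Euclidean balls [5], and treated games [6]. Other algorithms are invariant to linear changes of the features [7, 8]. In all these works the same transformation acts in every round.

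Time-varying multipliers have been studied as weights in the regret. Known weights can be handled by feeding weighted losses to a scale-free algorithm [9]. Time-selection algorithms [10] handle $N$ weight sequences at once with regret of order $\sqrt{T\ln N}$. Unknown discount factors are treated in [11, 12]; see also [13].

These results suggest a rate of about $\sqrt{mT}$ for $m$ parameters. However, the bounds in [10, 11, 12] scale with a bound on the weights times a bound on the unweighted losses. Invariance requires scaling with $\max_t\alpha_t\|\ell_t\|_*$, which can be arbitrarily smaller. We show that the suggested rate is then false. We know of no earlier study of invariance under general groups of time-varying multipliers.

Several of our tools have precedents. Running one learner at each node of a tree of time blocks is the structure of the swap-regret algorithms in [14, 15]. Storing many bits in one real parameter is the reason thresholds have no finite mistake bound [16]. Section 4 combines the Prod update [17], experts that guess a few special rounds [18], and a threshold on weight like that of deterministic apple tasting [19]. The case distinction in Section 5.2 resembles apple-tasting lower bounds [19, 20].

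### 1.2 Overview of the Results

Section 3 presents the algorithm Pairing. It is invariant under any given group of rank $m$ and reaches average regret $\varepsilon$ after $(m/\varepsilon)^{O(\ln(1/\varepsilon))}$ rounds. No bound on the size of the multipliers or on their speed of change is assumed. Hence **every group whose rank grows as $T^{o(1)}$ allows sublinear regret**. The algorithm repeatedly merges pairs of candidate rescalings, and the analysis shows that each merge shrinks a $2\times2$ determinant.

Section 4 gives regret $O(\sqrt{T\ln T})$ for groups of fixed rank defined by polynomially bounded integer covariates, such as exponential drift.

Section 5.1 shows that **the quasi-polynomial number of rounds is necessary**. It also shows that the dependence on $m$ in front of $\sqrt T$ must be at least exponential, and that rank $T^\gamma$ can force linear regret for any $\gamma>0$.

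Section 5.2 shows that the bound $O(\sqrt{\sum_t\|\ell_t\|_*^2})$ is attainable if and only if the rounds split into finitely many classes on each of which every element of the group is constant.

## 2. Notation and Preliminaries

Let $V$ be a real vector space of dimension $n$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The decision set $K\subseteq V$ is compact and convex, with diameter $D>0$. We write
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle\ell_t,w_t-u\rangle,\qquad \mathrm{Regret}_T=\max_{u\in K}\mathrm{Regret}_T(u).$$
The letters $c,C$ in bounds denote positive universal constants, which may differ between statements.

### 2.1 Groups of Rescalings

A *group of rescalings* is a set $G$ of positive sequences $\alpha=(\alpha_1,\alpha_2,\dots)$ that contains all positive constant sequences and is closed under pointwise products and inverses. Its *rank* at horizon $T$ is
$$\mathrm{rank}_T(G)=\dim\operatorname{span}\{(\ln\alpha_1,\dots,\ln\alpha_T):\alpha\in G\}.$$

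An algorithm is *$G$-invariant* if it makes the same decisions on $(\ell_t)$ and $(\alpha_t\ell_t)$, for every loss sequence and every $\alpha\in G$. The algorithm knows $G$. We consider deterministic algorithms. A randomized algorithm that is invariant in distribution can be replaced by its mean without changing its expected regret on any fixed sequence.

Let $\mathcal V_T(G)$ be the infimum of the numbers $v$ for which some $G$-invariant algorithm always satisfies
$$\mathrm{Regret}_T\le v\,D\max_{t\le T}\|\ell_t\|_* .$$
Let $\mathcal V_T(m)$ be the supremum of $\mathcal V_T(G)$ over groups with $\mathrm{rank}_T(G)\le m$. Playing a fixed point shows $\mathcal V_T(G)\le T$. Padding with zero losses shows that $\mathcal V_T(G)$ is non-decreasing in $T$.

### 2.2 Two Known Algorithms

**Proposition 1 (Hedge, [21, Theorem 2.2]).** *Given $N$ actions and a number of steps $B$, Hedge chooses distributions $p_b$ from past gains so that, for all gain vectors $g_1,\dots,g_B\in[0,1]^N$,*
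$$\max_i\sum_{b=1}^Bg_b(i)\le\sum_{b=1}^B\mathbf E_{i\sim p_b}\,g_b(i)+\sqrt{(B/2)\ln N}.$$

**Proposition 2 (SOLO FTRL, [1, Corollary 1]).** *Let $f:K\to[0,F]$ be lower semi-continuous and $1$-strongly convex. SOLO FTRL, run with a suitable multiple of $f$, is scale-free and satisfies $\mathrm{Regret}_T\le13.3\sqrt{F\sum_{t\le T}\|\ell_t\|_*^2}$ for all $T$.*

## 3. Pairing

In this section we rescale the norm so that $D=1$, and we fix a group $G$ with $\mathrm{rank}_T(G)\le m$.

An invariant algorithm has to do well on every rescaled sequence $(\alpha_t\ell_t)$ whose norms are at most one. Which rescalings matter depends on the losses, and to arbitrarily high precision. However, the proportions in which *two* rescalings weight each round can be discretized in advance. The algorithm learns these proportions.

Let $G_j$ be the set of averages of $2^j$ elements of $G$, with repetitions allowed. Thus $G_0=G$, and $\alpha G_j=G_j$ for all $\alpha\in G$. The next lemma is proved in Appendix A.

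**Lemma 1 (Cover of Proportions).** *Let $I\subseteq\{1,\dots,T\}$, $\delta\in(0,1)$ and $P=2^{j+1}$. There is a finite set $\mathcal R_j(I)\subseteq[0,1]^I$ with*
$$\ln|\mathcal R_j(I)|\le Pm\ln\big(1+P^2\lceil P/\delta\rceil\,|I|\big)$$
*such that for all $\beta,\beta'\in G_j$ some $\rho\in\mathcal R_j(I)$ satisfies $\big|\rho_t-\frac{\beta_t}{\beta_t+\beta'_t}\big|\le\delta$ for all $t\in I$.*

An *expert* on an interval $I$ is a sequence $e=(z_t,x_t)_{t\in I}$ of *caps* $z_t\in(0,1]$ and *advice* $x_t\in K$. The level-$j$ regret to $e$ is
$$
R^j_I(e)=\sup\Big\{\sum_{t\in I}\beta_t\langle\ell_t,w_t-x_t\rangle\ :\ \beta\in G_j,\ \ \beta_t\|\ell_t\|_*\le z_t\text{ for all }t\in I\Big\}.\tag{1}
$$
It has three properties that we will use.

1. It lies in $[0,|I|]$, since all small constant $\beta$ are feasible and each term is at most one.
2. It is subadditive over partitions of $I$.
3. For fixed decisions, it is unchanged when the losses are multiplied by an element of $G$.

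Two experts $e=(z,x)$ and $e'=(z',x')$ are merged as follows. Put
$$\psi_t(r)=\min\Big\{\frac{z_t}{2r},\ \frac{z'_t}{2(1-r)}\Big\},\qquad r\in[0,1],$$
where division by zero gives $+\infty$. Given $\rho\in[0,1]^I$, let $\hat r_t$ maximize $\psi_t$ on $[\rho_t-\delta,\rho_t+\delta]\cap[0,1]$. The *merge* $e\oplus_\rho e'$ has caps and advice
$$\bar z_t=\psi_t(\hat r_t),\qquad \bar x_t=\hat r_tx_t+(1-\hat r_t)x'_t .$$
By the definition of $\psi_t$,
$$2\hat r_t\bar z_t\le z_t,\qquad 2(1-\hat r_t)\bar z_t\le z'_t.\tag{2}$$
Adding these inequalities gives $\bar z_t\le1$, so the merge is again an expert.

The algorithm has three parameters: a depth $d$, a branching factor $B$, and the accuracy $\delta$.

> **Algorithm 1:** Pairing$(j,I,q)$
>
> **Require:** a level $j\le d$, an interval $I$ of $B^{d-j}$ rounds, and a finitely supported distribution $q$ over experts on $I$.
>
> 1. If $j=d$, then $I=\{t\}$. Predict $w_t=\mathbf E_q[z_t^2x_t]/\mathbf E_q[z_t^2]$, observe $\ell_t$, and return.
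> 2. Split $I$ into consecutive intervals $I_1,\dots,I_B$ of equal length.
> 3. For each ordered pair $(e,e')$ in the support of $q$, start a copy of Hedge with $B$ steps and action set $\mathcal R_j(I)$.
> 4. For $b=1,\dots,B$:
>    - Let $q_b$ be the law of $e\oplus_\rho e'$ restricted to $I_b$, where $e,e'\sim q$ are independent and $\rho$ follows the current distribution of their copy of Hedge.
>    - Call Pairing$(j+1,I_b,q_b)$.
>    - In the copy for each $(e,e')$, give each action $\rho$ the gain $R^{j+1}_{I_b}(e\oplus_\rho e')/|I_b|$.

An outer loop completes the algorithm. Take an $(\varepsilon/4)$-net $\mathcal N\subseteq K$ of size at most $(1+8/\varepsilon)^n$, and view $u\in\mathcal N$ as the expert with caps $1$ and advice $u$. Cut the rounds into $\lfloor T/L\rfloor$ blocks of length $L=B^d$. Run Hedge over $\mathcal N$, with one step per block. On block $I$, call Pairing$(0,I,q)$ with the current distribution $q$, and then give $u$ the gain $R^0_I(u)/L$. In any leftover rounds, predict a fixed point.

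**Theorem 1 (Regret of Pairing).** *Let $\varepsilon\in(0,1/2]$ and $T\ge n\,(m/\varepsilon)^{C\ln(1/\varepsilon)}$. For every group $G$ with $\mathrm{rank}_T(G)\le m$, the algorithm above with suitable $d,B,\delta$ is $G$-invariant and satisfies*
$$\mathrm{Regret}_T\le\varepsilon\,T\,D\max_{t\le T}\|\ell_t\|_* .$$

**Corollary 1 (Sublinear Regret).** *For $T\ge n^2$,*
$$\mathcal V_T(m)\le2T\exp\Big(-c\min\Big\{\frac{\ln T}{\ln(2m)},\sqrt{\ln T}\Big\}\Big).$$
*If $\mathrm{rank}_T(G)=T^{o(1)}$, then a single $G$-invariant algorithm, which does not know $T$, has $\mathrm{Regret}_T\le o(T)\max_{t\le T}\|\ell_t\|_*$.*

*Proof.* Let $\varepsilon$ be the exponential factor in the bound. If $\varepsilon>1/2$, the bound is trivial. Otherwise
$$\ln n+C\ln(1/\varepsilon)\ln(m/\varepsilon)\le\big(\tfrac12+C(c+c^2)\big)\ln T,$$
so Theorem 1 applies when $c$ is small enough.

For the second claim, restart at each power of two, and treat an unfinished epoch as padded with zeros. On the epoch of length $2^i$ the group has rank $2^{o(i)}$. That epoch therefore contributes $o(2^i)\max_t\|\ell_t\|_*$. ∎

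### 3.1 Proof of Regret Bound for Pairing

We first show that controlling the regret to all merges of two experts controls their average regret.

**Lemma 2 (Merging).** *For any experts $e,e'$ on $I$,*
$$\tfrac12\big(R^j_I(e)+R^j_I(e')\big)\le\max_{\rho\in\mathcal R_j(I)}R^{j+1}_I(e\oplus_\rho e')+2\delta|I|.$$

*Proof.* Let $\beta$ and $\beta'$ be feasible in (1) for $e$ and $e'$. Put $\bar\beta=(\beta+\beta')/2\in G_{j+1}$ and $r_t=\beta_t/(\beta_t+\beta'_t)$. Take $\rho$ from Lemma 1.

Since $\beta_t=2r_t\bar\beta_t$ and $\beta'_t=2(1-r_t)\bar\beta_t$, feasibility gives
$$\bar\beta_t\|\ell_t\|_*\le\psi_t(r_t)\le\psi_t(\hat r_t)=\bar z_t .$$
So $\bar\beta$ is feasible for $e\oplus_\rho e'$. Moreover,
$$\tfrac12\beta_t\langle\ell_t,w_t-x_t\rangle+\tfrac12\beta'_t\langle\ell_t,w_t-x'_t\rangle=\bar\beta_t\langle\ell_t,w_t-\bar x_t\rangle+(\hat r_t-r_t)\bar\beta_t\langle\ell_t,x_t-x'_t\rangle .$$
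The last term is at most $2\delta$. Sum over $t$ and take the supremum over $\beta,\beta'$. ∎

Next we show that merged experts agree more than the original ones, whichever proportions are used.

**Lemma 3 (Determinant Contraction).** *Let $X,X'$ be independent, identically distributed, bounded random vectors in $\mathbb R^2$. Let $\zeta,\zeta'\in[0,1]$ be random variables that may depend on them in any way, and put $Y=(\zeta X+\zeta'X')/2$. Then*
$$\det\mathbf E[YY^\top]\le\tfrac34\det\mathbf E[XX^\top].$$

*Proof.* If $\mathbf E[XX^\top]$ is singular, then $X$, $X'$ and $Y$ lie almost surely on one line through the origin, and both sides vanish.

Otherwise, an invertible linear map multiplies both sides by the same factor, so we may assume that $\mathbf E[XX^\top]$ is the identity. Then $\mathbf E\|X\|_2^2=2$ and, by independence, $\mathbf E(X^\top X')^2=2$. Hence
$$\operatorname{tr}\mathbf E[YY^\top]\le\tfrac14\,\mathbf E\big[\|X\|_2^2+\|X'\|_2^2+2|X^\top X'|\big]\le1+\tfrac1{\sqrt2}.$$
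The determinant is at most the square of half the trace, and $\frac14(1+1/\sqrt2)^2<\frac34$. ∎

For an expert $e$, a round $t$, and $\sigma\in V^*$, let $X_{t,\sigma}(e)=z_t\,(1,\langle\sigma,x_t\rangle)^\top$. The *disagreement* of a distribution $q$ over experts on $I$ is
$$\Delta(q)=\max_{t\in I}\ \sup_{\|\sigma\|_*\le1}\det\mathbf E_{e\sim q}\big[X_{t,\sigma}(e)X_{t,\sigma}(e)^\top\big].$$

**Lemma 4 (One Call).** *If $\Delta(q)\le(3/4)^j$, then Pairing$(j,I,q)$ guarantees*
$$\mathbf E_{e\sim q}R^j_I(e)\le\big((3/4)^{d/4}+4\delta(d-j)\big)|I|,$$
*provided that every cover used satisfies $\ln|\mathcal R|\le8\delta^2B$.*

*Proof.* We use downward induction on $j$.

Let $j=d$ and $I=\{t\}$. If $\ell_t=0$, there is nothing to prove. Otherwise put $\sigma=\ell_t/\|\ell_t\|_*$ and
$$v=\mathbf E_q\big[z_t^2\langle\sigma,w_t-x_t\rangle^2\big].$$
By the choice of $w_t$,
$$\det\mathbf E_q[X_{t,\sigma}X_{t,\sigma}^\top]=\mathbf E_q[z_t^2]\;\mathbf E_q[z_t^2\langle\sigma,x_t\rangle^2]-\big(\mathbf E_q[z_t^2\langle\sigma,x_t\rangle]\big)^2=\mathbf E_q[z_t^2]\,v .$$
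Since $D=1$, we have $v\le\mathbf E_q[z_t^2]$, and so $v^2\le\Delta(q)$. Therefore
$$\mathbf E_qR^d_I(e)\le\mathbf E_q\big[z_t|\langle\sigma,w_t-x_t\rangle|\big]\le\sqrt v\le(3/4)^{d/4}.$$

Now let $j<d$. The definition of a merge gives
$$X_{t,\sigma}(e\oplus_\rho e')=\tfrac12\big(\zeta X_{t,\sigma}(e)+\zeta'X_{t,\sigma}(e')\big),\qquad\zeta=\frac{2\hat r_t\bar z_t}{z_t},\quad\zeta'=\frac{2(1-\hat r_t)\bar z_t}{z'_t}.$$
By (2), $\zeta,\zeta'\in[0,1]$. Lemma 3 yields $\Delta(q_b)\le(3/4)^{j+1}$ for every $b$, so the induction hypothesis applies to each recursive call.

Fix a pair $(e,e')$, and let $p_b$ be the distributions of its copy of Hedge. Lemma 2, subadditivity, and Proposition 1 give
$$\tfrac12\big(R^j_I(e)+R^j_I(e')\big)\le\sum_{b=1}^B\mathbf E_{\rho\sim p_b}R^{j+1}_{I_b}(e\oplus_\rho e')+|I|\sqrt{\frac{\ln|\mathcal R_j(I)|}{2B}}+2\delta|I| .$$
The square root is at most $2\delta$. Averaging over independent $e,e'\sim q$, we get
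$$\mathbf E_{e\sim q}R^j_I(e)\le\sum_{b=1}^B\mathbf E_{\bar e\sim q_b}R^{j+1}_{I_b}(\bar e)+4\delta|I| .$$
The induction hypothesis completes the proof. ∎

*Proof of Theorem 1.* The covers do not depend on the losses, and the algorithm uses the losses only through quantities of the form (1). Invariance follows by induction over the rounds.

Choose $d=\lceil14\ln(4/\varepsilon)\rceil$ and $\delta=\varepsilon/(16d)$. Then $(3/4)^{d/4}\le\varepsilon/4$ and $4\delta d=\varepsilon/4$. By Lemma 1, the condition on the covers in Lemma 4 holds when
$$B\ge\frac{2^dm}{8\delta^2}\ln\big(1+4^d\lceil2^d/\delta\rceil B^d\big).$$
For $B\ge2$, the right side is at most $A\ln B$ for an integer $A$ with $2\le A\le m\varepsilon^{-O(1)}$. Since $\ln B\le\sqrt B$, we can take $B=A^2$. Hence $L=B^d\le(m/\varepsilon)^{O(\ln(1/\varepsilon))}$.

By invariance we may assume $\max_t\|\ell_t\|_*=1$. Then $\beta\equiv1$ is feasible for every $u\in\mathcal N$ on every block. At level $0$ all caps equal one, so the determinant in $\Delta(q)$ is the variance of $\langle\sigma,u\rangle$, which is at most one. Lemma 4 gives $\mathbf E_{u\sim q}R^0_I(u)\le\varepsilon L/2$ on every block.

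Adding the error of the net, the regret of the outer Hedge, and the leftover rounds,
$$\mathrm{Regret}_T\le\frac{\varepsilon T}2+\frac{\varepsilon T}4+\sqrt{\tfrac12LT\ln|\mathcal N|}+L .$$
This is at most $\varepsilon T$ once $T\ge32\,nL\,\varepsilon^{-2}\ln(1+8/\varepsilon)$. The hypothesis on $T$ implies this for $C$ large enough. ∎

## 4. Anchored SOLO FTRL

A much better rate is available when the multipliers can be extrapolated from a few rounds. Suppose that
$$G=\big\{(e^{\langle\theta,\phi_t\rangle})_{t\ge1}:\theta\in\mathbb R^m\big\},\tag{3}$$
where each $\phi_t\in\mathbb Z^m$ has first coordinate $1$, and $\|\phi_t\|_\infty\le Q$ for $t\le T$.

The algorithm Anchored SOLO FTRL keeps many guesses. Each guess names at most $m$ anchor rounds and the true loss norms in those rounds. It extrapolates a multiplier for later rounds and runs SOLO FTRL on the corrected losses. The guesses are combined by a rule that discards any guess whose corrected loss exceeds one in norm. Appendix B gives the details and the proof.

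**Theorem 2 (Regret for Integer Covariates).** *Let $G$ be as in (3), let $F$ be as in Proposition 2, and let $T\ge2$. Anchored SOLO FTRL is $G$-invariant and satisfies*
$$\mathrm{Regret}_T\le\Big(13.3\sqrt F+CD\sqrt{m\ln T+m^2\ln(mQ)}\Big)\sqrt T\,\max_{t\le T}\|\ell_t\|_* .$$

Exponential drift corresponds to $\phi_t=(1,t)$ and gives regret $O(\sqrt{T\ln T})$. The same rate holds when $\ln\alpha_t$ ranges over the polynomials in $t$ of any fixed degree.

## 5. Lower Bounds

Fix $u^+,u^-\in K$ at distance $D$, and fix $\ell^\circ\in V^*$ with $\|\ell^\circ\|_*=1$ and $\langle\ell^\circ,u^+-u^-\rangle=D$. All losses in this section are multiples of $\ell^\circ$, so the results hold for every $K$.

### 5.1 Dependence on the Rank

**Theorem 3 (Lower Bound).** *For all integers $k\ge2$ and $d,h\ge1$, there is a group $G$, of rank at most $kd+1$ at every horizon, such that*
$$\mathcal V_T(G)\ge\tfrac15\,(k/2)^d\sqrt h\qquad\text{for all }T\ge k^dh .$$

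The adversary plays $k^d$ short games and wins each against $u^+$ or $u^-$. Afterwards it uses a rescaling to keep many games won against the same point and to erase the others. A recursive majority vote lets it do so with only $kd$ parameters.

*Proof.* It suffices to treat $T=k^dh$. Put $\lambda=\ln(20T)$ and $M=1+\lceil4\lambda d\rceil$.

*The group.* Divide the rounds into $k^d$ consecutive blocks of length $h$. Identify the blocks, in order, with the leaves of a complete $k$-ary tree of depth $d$. Number the nodes at each depth from left to right. For a leaf $v$ and $j\in\{1,\dots,d\}$, let $p_j(v)$ be the number of its ancestor at depth $j-1$. Let $i_j(v)\in\{1,\dots,k\}$ indicate the child of that ancestor that leads to $v$.

The group consists of the sequences
$$\alpha_t=\exp\Big(\theta_0+\sum_{j=1}^d\theta_{j,i_j(v)}\,M^{p_j(v)}\Big)\qquad\text{for $t$ in block $v$},$$
with $\alpha_t=e^{\theta_0}$ for $t>T$. It has $kd+1$ real parameters.

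*The losses.* Fix a $G$-invariant algorithm. We build a loss sequence and color each node with $+$ or $-$ as soon as its rounds have ended. An internal node takes a color held by at least half of its children. Let $b_j(p,i)=1$ if node $p$ at depth $j-1$ and its $i$-th child have different colors, and let $b_j(p,i)=0$ otherwise.

In block $v$, all losses have norm
$$a_v=\exp\Big(\lambda\sum_{j=1}^d\ \sum_{p<p_j(v)}b_j(p,i_j(v))\,M^{p_j(v)-p}\Big).$$
This involves only nodes that ended before $v$ began.

The losses in the block are $s_ta_v\ell^\circ$ with signs $s_t\in\{\pm1\}$, chosen as in the proof of [1, Theorem 5]. With independent uniform signs, the expected regret on the block against the better of $u^+,u^-$ is
$$\tfrac12a_vD\;\mathbf E\Big|\sum_ts_t\Big|\ge a_vD\sqrt{h/8},$$
by Khinchin's inequality [21, Lemma A.9]. Fix signs that achieve at least this value, and color the leaf according to the better point.

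*The rescaling.* After round $T$, define $\alpha\in G$ by $\theta_0=0$ and
$$\theta_{j,i}=-\lambda\sum_pb_j(p,i)\,M^{-p}.$$
For $t$ in block $v$, the terms with $p<p_j(v)$ cancel against $a_v$. Thus
$$\ln(\alpha_ta_v)=-\lambda\sum_{j=1}^db_j(p_j(v),i_j(v))-\lambda\sum_{j=1}^d\ \sum_{p>p_j(v)}b_j(p,i_j(v))\,M^{p_j(v)-p}.$$
The second term lies between $-\lambda d/(M-1)\ge-1/4$ and $0$. In particular, all rescaled losses have norm at most one.

Call a leaf *kept* if its whole path from the root has one color. There are at least $(k/2)^d$ kept leaves. On a kept leaf, $\alpha_ta_v$ is a constant in $[3/4,1]$. On any other leaf it is at most $e^{-\lambda}=1/(20T)$.

By invariance, the algorithm makes the same decisions on $(\alpha_t\ell_t)$. Its regret on that sequence, against the point given by the color of the root, is at least
$$\tfrac34(k/2)^dD\sqrt{h/8}-\frac D{20}\ \ge\ \tfrac15(k/2)^dD\sqrt h .\qquad∎$$

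Let $T^*(m,\varepsilon)$ be the least $T_0$ such that $\mathcal V_T(m)\le\varepsilon T$ for all $T\ge T_0$. Theorems 1 and 3 give the following corollary. The parameter choices are in Appendix C.

**Corollary 2 (Price of Invariance).**

1. *If $1/m\le\varepsilon\le1/100$, then $m^{c\ln(1/\varepsilon)}\le T^*(m,\varepsilon)\le n\,m^{C\ln(1/\varepsilon)}$.*
2. *If $T$ is large enough and $e^{\sqrt{\ln T}}\le m\le T$, then $\frac15T^{1-5/\ln m}\le\mathcal V_T(m)\le2T^{1-c/\ln m}$.*
3. *If $d\ge1$ and $T\ge16^d$, then $\mathcal V_T(16d+1)\ge2^d\sqrt T/8$.*
4. *For every $\gamma>0$, there is a group with $\mathrm{rank}_T(G)=O(T^\gamma)$ and $\mathcal V_T(G)=\Omega(T)$.*

A bound $\mathcal V_T(m)\le\mathrm{poly}(m)\,T^{1-c}$ would make $T^*$ polynomial in $m/\varepsilon$, which item 1 rules out. Item 4 shows that the growth condition $T^{o(1)}$ in Corollary 1 cannot be relaxed to any power of $T$.

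### 5.2 Groups That Preserve the Scale-Free Bound

Call rounds $s$ and $t$ *tied* if $\alpha_s=\alpha_t$ for every $\alpha\in G$. This is an equivalence relation.

**Theorem 4 (Characterization).** *There exist a $G$-invariant algorithm and a finite $A$ such that*
$$\mathrm{Regret}_T\le A\sqrt{\textstyle\sum_{t\le T}\|\ell_t\|_*^2}\qquad\text{for all $T$ and all losses}$$
*if and only if there are finitely many classes of tied rounds.*

*Proof.* If there are $N$ classes, run a separate copy of SOLO FTRL on each. This algorithm is invariant. Proposition 2 and the Cauchy–Schwarz inequality give $A=13.3\sqrt{NF}$.

Suppose now that there are infinitely many classes. Fix an invariant algorithm and an integer $k\ge2$, and choose $k^4$ rounds of which no two are tied.

Some element of $G$ takes distinct values on all these rounds. To see this, pick one separating element for each pair of rounds and multiply integer powers of them. The unsuitable exponent vectors lie in finitely many hyperplanes, which do not cover the integer lattice.

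By the Erdős–Szekeres theorem, this element is strictly monotone on $k^2$ of the rounds. We give zero loss to all other rounds and rename these rounds $1,\dots,k^2$. After taking a suitable positive or negative power, we have $\alpha\in G$ with $\alpha_{t+1}\ge k^2\alpha_t$ for $t<k^2$.

Call round $t$ *large* if $t=1$ or $\langle\ell^\circ,w_t-u^-\rangle\ge D/2$, and *small* otherwise. In a large round, set $\ell_t=\ell^\circ$. In a small round, set $\ell_t=-(\alpha_s/\alpha_t)\ell^\circ$, where $s$ is the latest large round. Small losses have norm at most $k^{-2}$.

*Case 1: there are $h\ge k$ large rounds.* The regret against $u^-$ is at least $D((h-1)/2-1)$. The squared norms sum to at most $h+1$.

*Case 2: there are fewer than $k$ large rounds.* Some large round $s$ is then followed by $k$ consecutive small rounds. Stop after them and multiply the losses by $\alpha/\alpha_s\in G$, which leaves the decisions unchanged. Every loss before round $s$ now has norm at most $k^{-2}$. The loss in round $s$ is $\ell^\circ$, and the last $k$ losses equal $-\ell^\circ$. Each of these $k$ rounds adds at least $D/2$ to the regret against $u^+$. That regret is therefore at least $D(k/2-2)$, and the squared norms sum to at most $k+2$.

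In both cases $A\ge D(h/2-2)/\sqrt{h+2}$ for some $h\ge k$. Since $k$ is arbitrary, $A$ cannot be finite. ∎

For exponential drift, the proof can use the first $k^2$ rounds. The ratio of regret to $\sqrt{\sum_t\|\ell_t\|_*^2}$ can then be forced to $\Omega(T^{1/4})$, although by Theorem 2 the worst-case regret is nearly unaffected.

## 6. Conclusions

We have extended scale-freeness from one unknown constant to groups of time-varying multipliers. The bound of SOLO FTRL survives only when finitely many copies of that algorithm already provide the invariance. Sublinear regret survives for every group of subpolynomial rank. For the worst group of rank $m$, a small average regret $\varepsilon\ge1/m$ takes $m^{\Theta(\ln(1/\varepsilon))}$ rounds.

Pairing is not computationally efficient. Also, our bounds do not match when the rank is fixed and $T$ grows: the optimal regret then lies between $2^{\Omega(m)}\sqrt T$ and $Te^{-\Omega(\sqrt{\ln T})}$. We leave this as an open problem:

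> *Does every group of finite rank admit an invariant algorithm with regret $T^{1/2+o(1)}\max_t\|\ell_t\|_*$?*

## References

[1] F. Orabona, D. Pál. Scale-free online learning. *Theoretical Computer Science*, 2018. arXiv:1601.01974.

[2] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

[3] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.

[4] Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020.

[5] J. Grand-Clément, J. Kwon, F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531.

[6] T. Tsuchiya, H. Luo, S. Ito. Scale-invariant fast convergence in games. arXiv:2602.11857.

[7] S. Ross, P. Mineiro, J. Langford. Normalized online learning. *UAI*, 2013.

[8] W. Kotłowski. Scale-invariant unconstrained online learning. *ALT*, 2017.

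[9] Z. Zhang, D. Bombara, H. Yang. Discounted adaptive online learning: Towards better regularization. *ICML*, 2024.

[10] A. Blum, Y. Mansour. From external to internal regret. *JMLR*, 2007.

[11] M. Kapralov, R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.

[12] W. Yang, S. Yang, L. Zhang. Discounted online convex optimization: Uniform regret across a continuous interval. arXiv:2505.19491.

[13] S. Yang, W. Yang, L. Zhang. Strongly adaptive online learning achieves uniform discounted regret. arXiv:2610.39292.

[14] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.

[15] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

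[17] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[18] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[19] Z. Chase, I. Mehalel. Deterministic apple tasting. arXiv:2410.10404.

[20] D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Information and Computation*, 2000.

[21] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix A. Proofs for Pairing

*Proof of Lemma 1.* A pair $\beta,\beta'\in G_j$ comes from a tuple $\alpha^1,\dots,\alpha^P\in G$, with $\beta$ the average of the first half and $\beta'$ the average of the second. Let $M=\lceil P/\delta\rceil$, and consider the $H=P^2M|I|$ inequalities
$$\ln\alpha^i_t-\ln\alpha^{i'}_t\le\ln(s/M),\qquad i,i'\le P,\quad t\in I,\quad s=1,\dots,M .$$
They are affine in the logarithms of the tuple, which range over a space of dimension at most $Pm$. The standard count for affine half-spaces shows that their truth values form at most $\sum_{i\le Pm}\binom Hi\le(H+1)^{Pm}$ patterns. Choose one tuple for each pattern that occurs, and put its sequence of proportions in $\mathcal R_j(I)$.

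Let $v^i_t=\min_{i'}\alpha^i_t/\alpha^{i'}_t\in(0,1]$. The pattern determines $\lceil Mv^i_t\rceil$, so it determines each $v_t^i$ to within $1/M$. Moreover,
$$\frac{\beta_t}{\beta_t+\beta'_t}=\frac{\sum_{i\le P/2}v^i_t}{\sum_{i\le P}v^i_t},\qquad\sum_{i\le P}v^i_t\ge1 .$$
On the convex set $\{v\ge0:\sum_iv^i\ge1\}$, every partial derivative of this quotient has absolute value at most one. Two tuples with the same pattern therefore have proportions within $P/M\le\delta$ in every round. ∎

## Appendix B. Proofs for Anchored SOLO FTRL

**Lemma 5 (Combining Guesses).** *Suppose that before each round $t\le T$, each of $N\ge2$ guesses announces a multiplier $\gamma_{t,i}\ge0$ and a point $x_{t,i}\in K$. Call guess $i$ valid if $\gamma_{t,i}\|\ell_t\|_*\le1$ for all $t$, and assume that some guess is valid. There is a rule for choosing $w_t$ such that every valid guess satisfies*
$$\sum_{t=1}^T\gamma_{t,i}\langle\ell_t,w_t-x_{t,i}\rangle\le D\sqrt{12\,T\ln N}.$$
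*For any positive sequence $\alpha$, the decisions are unchanged when $\ell_t$ and all $\gamma_{t,i}$ are replaced by $\alpha_t\ell_t$ and $\gamma_{t,i}/\alpha_t$.*

*Proof.* Let $\eta=\sqrt{\ln N/(3T)}$. If $\eta>1/2$, the bound exceeds $DT$ and a fixed point suffices.

Otherwise, maintain weights $W_i$, initially one. In round $t$, let $q$ be the normalized weights. Let $\tau$ be the largest number with $q\{i:\gamma_{t,i}\ge\tau\}\ge\eta$, so that $q\{i:\gamma_{t,i}>\tau\}<\eta$. Put $\bar\gamma_i=\min\{\gamma_{t,i},\tau\}$ and predict
$$w_t=\frac{\sum_iq_i\bar\gamma_ix_{t,i}}{\sum_iq_i\bar\gamma_i},$$
or a fixed point if $\tau=0$.

If $\gamma_{t,i}\|\ell_t\|_*>1$, set $W_i$ to zero. Otherwise multiply it by $1+\eta r_{t,i}$, where
$$r_{t,i}=\gamma_{t,i}\langle\ell_t,w_t-x_{t,i}\rangle/D\in[-1,1].$$
Under the replacement in the statement, $\tau$ becomes $\tau/\alpha_t$, and the predictions and weights stay the same.

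We claim that the total weight grows by a factor of at most $1+2\eta^2$ in each round. If $\tau\|\ell_t\|_*>1$, at least a fraction $\eta$ of the weight is removed, and the factor is at most $(1-\eta)(1+\eta)\le1$.

If $\tau\|\ell_t\|_*\le1$, put $\bar r_i=\bar\gamma_i\langle\ell_t,w_t-x_{t,i}\rangle/D$. These numbers lie in $[-1,1]$ and satisfy $\sum_iq_i\bar r_i=0$. A guess with $\gamma_{t,i}\le\tau$ has factor $1+\eta\bar r_i$. Every other guess has factor at most $1+\eta\le1+\eta\bar r_i+2\eta$, and these guesses have total mass less than $\eta$. This proves the claim.

For a valid guess, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ now gives
$$\eta\sum_tr_{t,i}-\eta^2T\le\ln N+2\eta^2T .$$
Substituting the value of $\eta$ proves the bound. ∎

*Proof of Theorem 2.* Write $a_t=\|\ell_t\|_*$, $H=(mQ)^m$ and $\delta=1/(mHT)$. A guess consists of

- a set $S\subseteq\{1,\dots,T\}$ whose vectors $\phi_s$ are linearly independent, and
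- a number $y_s\in\delta\mathbb Z\cap[0,\ln T]$ for each $s\in S$.

The number $N$ of guesses satisfies $\ln N=O(m\ln T+m^2\ln(mQ))$.

Let $S_t=\{s\in S:s<t\}$. If $a_s>0$ for all $s\in S_t$ and $\phi_t=\sum_{s\in S_t}\mu_s\phi_s$ for some coefficients $\mu_s$, the guess announces
$$\gamma_t=e^{-1/T}\prod_{s\in S_t}(e^{y_s}a_s)^{-\mu_s}.$$
Otherwise it announces $\gamma_t=0$. Its point $x_t$ is the prediction of SOLO FTRL on the losses $\gamma_1\ell_1,\dots,\gamma_{t-1}\ell_{t-1}$. We combine the guesses by Lemma 5. The guess with $S=\emptyset$ always announces zero, so it is valid.

Multiplying the losses by $\alpha\in G$ multiplies $\gamma_t$ by $\prod_s\alpha_s^{-\mu_s}=1/\alpha_t$. Hence $\gamma_t\ell_t$ and $x_t$ do not change, and the algorithm is invariant by Lemma 5.

To bound the regret, assume $\max_ta_t=1$. Scan the rounds with $a_t\ge1/T$ in order, and put $t$ in $S$ whenever $\phi_t$ is outside the span of the vectors already chosen. For $s\in S$, let $y_s$ be $-\ln a_s$ rounded down to a multiple of $\delta$.

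Cramer's rule, applied to a nonsingular integer minor, gives $|\mu_s|\le H$. Thus
$$\Big|\sum_{s\in S_t}\mu_s(y_s+\ln a_s)\Big|\le mH\delta=1/T .$$
Every $\gamma_t$ of this guess is therefore zero or in $[e^{-2/T},1]$, so the guess is valid. The value zero occurs only if $t\in S$ or $a_t<1/T$. Consequently $\sum_t(1-\gamma_t)a_t\le|S|+2$.

For any $u\in K$, Lemma 5 and Proposition 2 give
$$
\begin{aligned}
\mathrm{Regret}_T(u)&=\sum_t\gamma_t\langle\ell_t,w_t-x_t\rangle+\sum_t\langle\gamma_t\ell_t,x_t-u\rangle+\sum_t(1-\gamma_t)\langle\ell_t,w_t-u\rangle\\
&\le D\sqrt{12\,T\ln N}+13.3\sqrt{FT}+D(|S|+2).
\end{aligned}
$$
Since $|S|\le\min\{m,T\}\le\sqrt{mT}$, the theorem follows. ∎

## Appendix C. Proof of Corollary 2

*Item 1.* The upper bound is Theorem 1 with $m/\varepsilon\le m^2$. For the lower bound, apply Theorem 3 with
$$h=1,\qquad d=\lfloor\log_2(1/(10\varepsilon))\rfloor,\qquad k=\lfloor(m-1)/d\rfloor .$$
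Since $m\ge100$ and $d\le\log_2(m/10)\le\sqrt m/2$, we have $k\ge\sqrt m$. At $T=k^d$ we get $\mathcal V_T(m)\ge2^{-d}T/5\ge2\varepsilon T$. Hence $T^*(m,\varepsilon)>m^{d/2}$.

*Item 2.* The upper bound follows from Corollary 1. For the lower bound, take $h=1$, $d=\lceil2\ln T/\ln m\rceil$ and $k=\lfloor T^{1/d}\rfloor$. Then
$$d\le3\ln T/\ln m\le3\ln m,\qquad\lfloor m^{1/3}\rfloor\le k\le\sqrt m .$$
For large $T$, and hence large $m$, this gives $k\ge2$ and $kd+1\le m$. Since $k\ge T^{1/d}/2$, Theorem 3 yields
$$\mathcal V_T(m)\ge\tfrac15\,4^{-d}\,T\ge\tfrac15\,T^{1-5/\ln m}.$$

*Item 3.* Take $k=16$ and $h=\lfloor T/16^d\rfloor\ge T/(2\cdot16^d)$. Theorem 3 gives the lower bound $2^d\sqrt T/(5\sqrt2)\ge 2^d\sqrt T/8$.

*Item 4.* Fix an integer $d\ge1/\gamma$. Split the rounds into consecutive segments of lengths $2^{id}$, $i=1,2,\dots$. On segment $i$ use the group of Theorem 3 with $k=2^i$ and $h=1$. Let $G$ be the direct product of these groups.

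Suppose that segment $i$ is the last one completed by round $T$. Then $2^{id}\le T\le2^{(i+1)d+1}$, and so
$$\mathrm{rank}_T(G)\le\sum_{i'\le i+1}(2^{i'}d+1)=O(d\,T^{1/d}).$$
Give zero loss to all rounds outside segment $i$. Theorem 3 then yields $\mathcal V_T(G)\ge2^{(i-1)d}/5\ge4^{-d}\,T/10$. ∎
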